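# Finding the hidden parameters of EM: A rule for PX-EM in models with many items

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Parameter expansion accelerates EM by freeing parameters hidden in the complete-data model, but these are usually found by inspection. We ask whether slow convergence is always due to a hidden parameter, and whether such a parameter must be a mean or a scale. We answer both questions for continuous latent variables measured by $p$ conditionally independent items from an analytic exponential-family model. We study local, large-sample rates, under identifiability and moment conditions, with item parameters spread over an open set.

The hidden parameters are obtained from one linear equation, whose solutions form a finite-dimensional Lie algebra. As $p$ increases, each hidden parameter produces exactly one EM speed of order $1/p$, and all other nonzero speeds stay bounded away from zero. Freeing them, by PX-EM if the associated flows exist for all time and by an ECME step otherwise, gives a speed with an explicit positive limit. No expansion with fewer parameters removes the slowdown, and no further parameter of the latent distribution can be freed. A scalar latent variable has at most three hidden parameters: in a suitable local coordinate, a location, a scale and a projective parameter. With two latent variables there is no upper bound.

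*Some key words:* Bifactor model; ECME; Factor analysis; Fraction of missing information; Item response model; Lie algebra; Parameter expansion; Rate of convergence.

## 1. INTRODUCTION

The PX-EM algorithm of Liu, Rubin & Wu (1998) accelerates EM (Dempster, Laird & Rubin, 1977) by estimating a parameter that the complete-data model had held fixed and that the observed data cannot identify. The gain can be enormous. In their factor analysis example, increasing the loadings raised the number of EM iterations from 37 to 151 322 and left PX-EM at 26. They had no general method of finding such parameters, and suggested trying hidden means and scales. This leaves two questions. Are means and scales the only hidden parameters? Once all hidden parameters have been freed, can other slow directions remain?

Later theory largely takes the expansion as given. Liu & Wu (1999) and Hobert & Marchev (2008) start from a group acting on the missing data and compare the resulting samplers. Linear or affine transformations have been used in item response models (Rubin & Thomas, 2001) and variational factor analysis (Luttinen & Ilin, 2010); see also the review by Lewandowski, Liu & Vander Wiel (2010). Closest in spirit, Bamler & Mandt (2018) explain how a known, weakly broken rotational symmetry slows gradient descent, and they optimise separately along it. Sharrock & Akyildiz (2026) use general vector fields to move the latent variables with the parameter. To our knowledge, no earlier result shows that symmetries account for all the slow directions in a general class of models, or determines which symmetries can occur.

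We prove such results for latent variables measured by many items, as in factor analysis and the item response models of Bock & Aitkin (1981). Under the conditions of § 3, the hidden parameters correspond to those deformations of the latent space that every item can absorb by changing its own parameter. The principle is that a long test reveals each subject's position in the latent space, so that little remains missing except the choice of coordinates for that space. Most changes of coordinates are resisted by all $p$ items. Those that the items can absorb are resisted only by the latent distribution, and along them EM is slower by a factor of order $p$.

Section 2 gives an example with a hidden parameter that is neither a mean nor a scale. Section 3 states the rule, derives the limiting speeds, shows that the resulting expansion is necessary, and classifies the possibilities. Section 4 treats several standard models, and § 5 discusses the scope of the results.

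## 2. EXAMPLE: A POLYNOMIAL FACTOR MODEL

Suppose that $N$ independent subjects respond to $p$ items, and that the responses are linear in one factor and polynomial, of degree $r\ge2$, in another. With $X(z)=(1,z_1,\ldots,z_1^r,z_2)'$, the complete-data model is

Model O:
$$Y_{ij}\mid Z_i\sim N\{\beta_j'X(Z_i),\sigma_j^2\},\qquad Z_i\sim N_2(0,I),\tag{1}$$

with the responses independent given $Z_i$.

E *step.* Impute $X(Z_i)$ and $X(Z_i)X(Z_i)'$ by their conditional expectations.

M *step.* For each $j$, use these statistics to regress $Y_{ij}$ on $X(Z_i)$.

Let $b_j$ be the coefficient of $z_2$ in item $j$, and consider adding $tb_j$ to the coefficient of $z_1^r$ for every $j$. The complete-data information about $t$ is $E(Z_{i1}^{2r})\sum_jb_j^2/\sigma_j^2$ per subject. The same change in the distribution of the responses results from leaving the items alone and giving $Z_{i2}$ the conditional mean $tZ_{i1}^r$. The observed-data information is therefore at most $E(Z_{i1}^{2r})$, and the fraction of information observed is at most $(\sum_jb_j^2/\sigma_j^2)^{-1}$.

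This calculation points to the expansion

Model X:
$$Y_{ij}\mid Z_i\sim N\{\beta_{*j}'X(Z_i),\sigma_{*j}^2\},\quad Z_{i1}\sim N(\alpha_1,\alpha_2^2),\quad Z_{i2}\mid Z_{i1}\sim N\{Q(Z_{i1}),\alpha_3^2\},\tag{2}$$

where $Q$ is a polynomial of degree at most $r$. There are $r+4$ auxiliary parameters. Here $Z_i$ is the image of a standard normal vector under
$$\phi_\alpha(z)=\{\alpha_1+\alpha_2z_1,\;Q(\alpha_1+\alpha_2z_1)+\alpha_3z_2\},$$
and $X\{\phi_\alpha(z)\}=L_\alpha X(z)$ for a matrix $L_\alpha$. Thus the observed-data model is preserved.

PX-E *step.* Compute the same statistics as for EM.

PX-M *step.* Fit the item regressions as before. Estimate $\alpha$ from the imputed mean and variance of $Z_{i1}$ and the imputed polynomial regression of $Z_{i2}$ on $Z_{i1}$. Then set $\beta_j=L_\alpha'\beta_{*j}$ and $\sigma_j^2=\sigma_{*j}^2$.

The theory below shows that, for sufficiently varied items, this algorithm has a speed bounded away from zero as $p\to\infty$, whereas every expansion with fewer than $r+4$ parameters has speed $O(1/p)$.

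## 3. BASIC THEORY OF HIDDEN PARAMETERS

### 3·1. *Notation and background*

We drop the subject index and write $Y=(Y_1,\ldots,Y_p)$. The general model is

Model O:
$$Z\sim g,\qquad Y_j\mid Z,\theta\sim f\{y\mid\eta(Z,\theta_j)\}\ \text{ independently}\quad(j=1,\ldots,p).\tag{3}$$

Here $g$ is a known, positive, continuously differentiable density on $\mathbb R^q$. The densities $f(y\mid\eta)\propto\exp(\eta'y)$, taken with respect to a fixed measure, form a minimal exponential family with open natural parameter space. Thus $Y_j$ is the vector of sufficient statistics for item $j$. Each $\theta_j$ lies in $\Omega$, a connected open subset of $\mathbb R^d$, or a finite disjoint union of such sets if there are several types of item. The function $\eta(z,\omega)$ is real analytic on $\mathbb R^q\times\Omega$.

Let $m(z,\omega)$ and $W(z,\omega)$ be the mean and covariance matrix of a response, and put
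$$A=\partial\eta/\partial z',\qquad B=\partial\eta/\partial\omega'.$$
A subscript $j$ denotes evaluation at $\omega=\theta_j$. We assume the following.

*Condition* 1. The true values $\theta_1,\theta_2,\ldots$ lie in a compact set $\Omega_0\subset\Omega$. The empirical distribution $\mu_p$ of the first $p$ converges weakly to a distribution $\mu$ whose support contains a nonempty open subset of each component of $\Omega$.

*Condition* 2. For each $\omega$, if $B(z,\omega)v=0$ for all $z$ then $v=0$. For each $z$, if $A(z,\omega)u=0$ for all $\omega$ then $u=0$. Distinct values of $z$ give distinct functions $\eta(z,\cdot)$.

*Condition* 3. The expectation of $\sup_{\omega\in\Omega_0}\operatorname{tr}(B'WB)(Z,\omega)$ is finite.

The item information $M(\omega)=E(B'WB)$ is then continuous and positive definite on $\Omega_0$, and
$$G(z)=\sup_{\omega\in\Omega_0}\operatorname{tr}(M^{-1}B'WB)$$
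has finite mean. By Condition 1, an analytic function of $\omega$ that vanishes $\mu$-almost everywhere vanishes identically. Hence $J(z)=\int A'WA\,d\mu$ is positive definite. The matrices $J_p(z)=\int A'WA\,d\mu_p$ converge to $J(z)$ uniformly on compact sets.

Write $e_j=Y_j-m_j(Z)$, and let $\|\cdot\|$ be the $L^2$ norm. A direction $v=(v_1,\ldots,v_p)$ in the parameter space has complete-data score $S=\sum_jv_j'B_j(Z)'e_j$. We identify directions with their scores, which form a space $\mathcal S$ of dimension $pd$. The expected information matrices satisfy
$$v'i_{\rm com}v=\|S\|^2,\qquad v'i_{\rm obs}v=\|E(S\mid Y)\|^2.$$

The speeds of EM are the eigenvalues $s_1\le s_2\le\cdots$ of $i_{\rm com}^{-1}i_{\rm obs}$, and its rates are the $1-s_l$. The global speed is the smallest nonzero speed. Zero speeds belong to directions, such as rotations of factors, that have no effect on the distribution of $Y$ to first order.

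For an expansion with auxiliary parameter $\alpha$, Liu et al. (1998, § 3·3) show that the speed matrix is $V_{\theta\theta}i_{\rm obs}$, where $V_{\theta\theta}$ is the $\theta$ block of the inverse of the expanded complete-data information. By their equation (9), $V_{\theta\theta}-i_{\rm com}^{-1}$ is positive semidefinite with rank at most $\dim\alpha$. Also, since $V_{\theta\theta}^{-1}$ is a Schur complement, $v'V_{\theta\theta}^{-1}v$ is the least squared norm of an expanded score among directions that reduce to $v$.

All expansions are taken to have a differentiable reduction function and finite, nonsingular complete-data information. Our theorems concern the expected-information speed matrices, which govern local convergence as $N\to\infty$ under the usual smoothness assumptions. All limits below are as $p\to\infty$.

### 3·2. *The rule*

Call a vector field $\xi:\mathbb R^q\to\mathbb R^q$ a *symmetry* if, for every $\omega\in\Omega$, there is a vector $v_\xi(\omega)$ such that
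$$A(z,\omega)\xi(z)=B(z,\omega)v_\xi(\omega)\quad\text{for all }z.\tag{4}$$
This linear equation involves neither the data nor $g$. It is unchanged if $\eta$ is replaced by a smooth reparameterisation, such as the mean.

By Condition 2, near any $z$ we can stack finitely many of the matrices $A(z,\omega)$ to obtain rank $q$, and solve (4) for $\xi$. The same can be done for $v_\xi$ near any $\omega$. Both are therefore analytic, and $v_\xi$ is unique.

Equation (4) says that the operator $\xi'\partial_z-v_\xi'\partial_\omega$ annihilates $\eta$. The commutator of two such operators has the same form and also annihilates $\eta$, so the symmetries form a Lie algebra $\mathcal L$. Its dimension $k$ is shown in § 3·3 to be finite.

For any differentiable field put $T_\xi=\operatorname{div}(g\xi)/g$. Moving $Z$ along $\xi$ changes its distribution with score $-T_\xi$.

*Condition* 4. For every $\xi\in\mathcal L$, both $E|\xi(Z)|$ and $E\{T_\xi(Z)^2\}$ are finite.

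Let $\mathcal L_0=\{\xi\in\mathcal L:T_\xi=0\}$ have dimension $k_0$, and let $\mathcal L_1$ be any complement of $\mathcal L_0$ in $\mathcal L$. The *hidden parameters* are the coordinates of $\mathcal L_1$, and their number is $h=k-k_0$.

For $\alpha\in\mathcal L_1$, let $\phi_\alpha$ and $\rho_\alpha$ be the time-one flows of $\alpha$ on $\mathbb R^q$ and of $v_\alpha$ on $\Omega$. We call the flows *complete* if they are defined everywhere for all $\alpha\in\mathcal L_1$. By (4), $\eta\{\phi_{t\alpha}(z),\rho_{(1-t)\alpha}(\omega)\}$ has zero derivative in $t$. Hence
$$\eta\{\phi_\alpha(z),\omega\}=\eta\{z,\rho_\alpha(\omega)\}.$$
For complete flows, let $g_\alpha$ be the density of $\phi_\alpha(Z)$ when $Z\sim g$, and define

Model X:
$$Z\sim g_\alpha,\qquad Y_j\mid Z\sim f\{y\mid\eta(Z,\theta_{*j})\}.\tag{5}$$

This is an expansion with null value $\alpha=0$ and reduction $\theta_j=\rho_\alpha(\theta_{*j})$.

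PX-E *step.* Use the same conditional distribution of the latent variables as in EM.

PX-M *step.* Obtain the $\theta_{*j}$ from the ordinary M step. Separately, maximise the imputed value of $\sum_i\log g_\alpha(Z_i)$ over $\alpha$. Then apply the reduction.

Even when the flows are incomplete, $\rho_\alpha$ is defined near $\Omega_0$ for small $\alpha$. We can then follow each EM iteration by maximising the actual likelihood of $\{\rho_\alpha(\theta_1),\ldots,\rho_\alpha(\theta_p)\}$ over $\alpha$ near zero. This is a monotone algorithm of ECME type (Liu & Rubin, 1994); the idea of aiming such a step at the slow directions of EM appears in He & Liu (2012). In either algorithm the additional maximisation has dimension $h$, whatever the number of items.

### 3·3. *The limiting speeds of EM*

Let $U=\sum_jA_j(Z)'e_j$ be the score of the responses with respect to $z$, so that $\operatorname{var}(U\mid Z)=pJ_p(Z)$. If $\pi(y,z)$ is the joint density, then $\operatorname{div}_z(\pi\xi)=(\xi'U+T_\xi)\pi$. Integration over $z$ gives
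$$E(\xi'U\mid Y)=-E(T_\xi\mid Y)\tag{6}$$
for every smooth $\xi$ with compact support. This Stein-type identity also underlies the corrected score of Sharrock & Akyildiz (2026). Under Condition 4 it holds for $\xi\in\mathcal L$ as well, because $\pi\xi$ and its divergence are then integrable in $z$ for almost every $y$.

Let $\Pi$ be the orthogonal projection onto the square-integrable variables of the form $\zeta(Z)'U$. It is computed by regression on $U$ given $Z$. For $S\in\mathcal S$,
$$\Pi S=\zeta(Z)'U,\qquad \zeta=(pJ_p)^{-1}\sum_jA_j'W_jB_jv_j,$$
where a generalised inverse is used wherever $J_p$ is singular.

We first show that, for any fixed finite-dimensional space $\mathcal T$ of square-integrable functions of $Z$,
$$\|E(S+T\mid Y)-(S-\Pi S+T)\|=o(1)\,\|S+T\|,\tag{7}$$
uniformly over $S\in\mathcal S$ and $T\in\mathcal T$. Since $S$ and $T$ are orthogonal, they may be treated separately.

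*Functions of $Z$.* For continuous $a$ on $\Omega_0$, the strong law gives
$$p^{-1}\sum_ja(\theta_j)Y_j\to\int a(\omega)m(Z,\omega)\,d\mu$$
almost surely. The limits for a countable dense set of functions $a$ determine $m(Z,\cdot)$, and hence $Z$ by Condition 2. Thus $Z$ is a measurable function of $Y_1,Y_2,\ldots$, and martingale convergence gives $\|E(T\mid Y)-T\|\to0$. The convergence is uniform on the unit ball of $\mathcal T$.

*Localisation.* Take any sequence of scores $S$, one for each $p$, with $\|S\|=1$, and put $\tilde S=S-\Pi S$. Then $\sum|v_j|^2=O(1)$ and $\sum|v_j|=O(p^{1/2})$. The conditional second moments of $S$, $\Pi S$ and $\tilde S$ given $Z$ are at most $G(Z)$.

Given $\delta>0$, choose a smooth function $0\le\chi\le1$, supported in a closed ball $D$, such that $E\{(1-\chi)^2G\}\le\delta^2$. For large $p$, the function $\zeta$ and each of its derivatives are $O(p^{-1/2})$ on $D$. Applying (6) to $\chi\zeta$ therefore gives
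$$\|E(\Pi S\mid Y)\|\le\delta+\|T_{\chi\zeta}\|=\delta+O(p^{-1/2}).\tag{8}$$
It remains to show that $\tilde S$ is nearly a function of $Y$.

*Estimating $Z$.* Given $Z=z\in D$, the $e_j$ are independent, with mean zero and bounded fourth moments. By Sobolev's inequality, the squared supremum of a function on $D$ is at most a constant times the sum of the integrated squares of its derivatives of orders $0,\ldots,q$. If those derivatives of nonrandom functions $a_j$ are bounded on $D$ by $c_j$, taking expectations gives
$$\sup_{x\in D}\Big|\sum_ja_j(x)'e_j\Big|=O_P\Big\{\Big(\sum_jc_j^2\Big)^{1/2}\Big\}.\tag{9}$$

There is also a $c>0$ such that, for all large $p$,
$$\sum_j|m_j(x)-m_j(z)|^2\ge cp|x-z|^2\qquad(x,z\in D).$$
Otherwise a convergent subsequence would give either $\int|m(x,\omega)-m(z,\omega)|^2d\mu=0$ with $x\ne z$, or $\int|WAu|^2d\mu=0$ at some $z$ with $|u|=1$. Both contradict Condition 2.

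Let $\hat Z$ minimise $\sum|Y_j-m_j(x)|^2$ over $x\in D$. Comparison with $x=z$, the mean value theorem and (9) give
$$cp|\hat Z-z|^2\le2\sum_j\{m_j(\hat Z)-m_j(z)\}'e_j\le|\hat Z-z|\,O_P(p^{1/2}).$$
Hence $\hat Z-z=O_P(p^{-1/2})$.

*Substituting the estimate.* The residual $\tilde S$ is insensitive to errors in $Z$, as in Neyman's (1959) treatment of nuisance parameters. Write $\tilde S=\tilde S(Z)$, where
$$\tilde S(x)=\sum_jb_j(x)'\{Y_j-m_j(x)\},\qquad b_j=B_jv_j-A_j\zeta .$$
On $D$, the function $b_j$ and each of its derivatives are $O(|v_j|+p^{-1/2})$. The normal equations give $\sum b_j'W_jA_j=0$, and $W_jA_j$ is the derivative of $m_j$. Now
$$\tilde S(x)-\tilde S(z)=\sum_j\{b_j(x)-b_j(z)\}'e_j+\sum_jb_j(x)'\{m_j(z)-m_j(x)\}.$$
By (9), the first sum is $|x-z|O_P(1)$ uniformly in $x\in D$. When the second is expanded about $x$ its linear term vanishes, so it is $|x-z|^2O(p^{1/2})$. Thus $\tilde S(\hat Z)-\tilde S(z)\to0$ in probability.

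Let $\hat S$ equal $\tilde S(\hat Z)$ if $\operatorname{pr}(Z\in D\mid Y)>\frac12$, and zero otherwise. This is a function of $Y$. Since $\operatorname{pr}(Z\in D\mid Y)\to1_D(Z)$, we have $\hat S-1_D(Z)\tilde S\to0$ in probability.

The fourth moment of $1_D(Z)\tilde S$ is bounded. Truncating $\hat S$ at $\pm t$ therefore gives a function of $Y$ whose $L^2$ distance from $1_D(Z)\tilde S$ has upper limit $O(1/t)$. Letting $t\to\infty$, we obtain
$$\limsup\|\tilde S-E(\tilde S\mid Y)\|\le\delta.$$
Since $\delta$ is arbitrary, this and (8) prove (7). In particular, uniformly,
$$\|E(S+T\mid Y)\|^2=\|S\|^2-\|\Pi S\|^2+\|T\|^2+o(1)(\|S\|^2+\|T\|^2).\tag{10}$$

*The limiting operator.* Let $H$ be the Hilbert space of vector fields with squared norm $\langle\xi,\xi\rangle=E(\xi'J\xi)$. Define a positive semidefinite operator $K$ on $H$ by
$$\langle\xi,K\xi\rangle=\int c_\xi'M^{-1}c_\xi\,d\mu,\qquad c_\xi(\omega)=E(B'WA\xi).$$
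By least squares,
$$\langle\xi,\xi\rangle-\langle\xi,K\xi\rangle=\int\min_vE\{(A\xi-Bv)'W(A\xi-Bv)\}\,d\mu.\tag{11}$$
Thus $0\le K\le1$, and $K$ measures how much of a deformation the items can absorb.

Let $\kappa_{p,1}\ge\kappa_{p,2}\ge\cdots$ be the eigenvalues of the form $\|\Pi S\|^2$ on $\mathcal S$, and let $P$ be the projection onto $\mathcal S$. The map $V\varphi=\varphi(Z)'\{pJ_p(Z)\}^{-1/2}U$, defined on $L^2(g)^q$, satisfies $VV^*=\Pi$. The nonzero $\kappa_{p,l}$ are the nonzero eigenvalues of $PVV^*P$, and hence of $V^*PV$. Since the scores of different items are orthogonal, this last operator has kernel
$$K_p(z,x)=\int\Gamma_p(z,\omega)\Gamma_p(x,\omega)'\,d\mu_p,\qquad\Gamma_p=J_p^{-1/2}A'WBM^{-1/2}.$$

From $A'WBM^{-1}B'WA\le G\,A'WA$ we get $K_p(z,z)\le G(z)I$. By the Cauchy–Schwarz inequality, the squared spectral norm of $K_p(z,x)$ is at most $G(z)G(x)$, which is integrable. Moreover, $K_p$ converges pointwise to the kernel with $\mu$ and $J$ in place of $\mu_p$ and $J_p$. That kernel represents $K$ under the isometry $\xi=J^{-1/2}\varphi$.

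Dominated convergence now gives convergence in Hilbert–Schmidt norm. Hence $K$ is compact, and its eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ satisfy $\max_l|\kappa_{p,l}-\kappa_l|\to0$.

*The eigenvalue one.* If $\xi\in\mathcal L$, then $\langle\xi,\xi\rangle=\int v_\xi'Mv_\xi\,d\mu$ is finite, and (11) gives $K\xi=\xi$.

Conversely, suppose that $K\xi=\xi$. By (11), for $\mu$-almost every $\omega$, equation (4) holds for almost every $z$. Since $J$ is positive definite, the stacking argument of § 3·2 can be carried out using only these $\omega$. It shows that $\xi$ has an analytic version, and for these $\omega$ equation (4) then holds at all $z$.

Consider a determinant formed from $d+1$ rows of the matrix $(B,A\xi)$, the rows being evaluated at arbitrary values of $z$. It is analytic in $\omega$ and vanishes $\mu$-almost everywhere, so it vanishes identically. The columns of $(B,A\xi)$ are therefore linearly dependent functions of $z$ for every $\omega$. Those of $B$ are independent by Condition 2, so $\xi\in\mathcal L$.

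Combining these facts with (10) gives our first result.

**THEOREM 1.** *Under Conditions 1–3, the speeds of EM satisfy $\max_l|s_l-(1-\kappa_l)|\to0$. The operator $K$ is compact, and its eigenspace for the eigenvalue one is the Lie algebra $\mathcal L$. In particular, $k=\dim\mathcal L$ is finite and $\kappa_{k+1}<1$.*

### 3·4. *Rate of convergence after expansion*

We now assume Condition 4 as well. For $\xi\in\mathcal L$, equation (4) shows that $\xi'U$ is the score of the direction $\{v_\xi(\theta_1),\ldots,v_\xi(\theta_p)\}$. Uniformly on $\mathcal L$,
$$\|\xi'U\|^2=\sum_jv_\xi(\theta_j)'M(\theta_j)v_\xi(\theta_j)=\{1+o(1)\}\,p\langle\xi,\xi\rangle.\tag{12}$$
For large $p$ these scores form a $k$-dimensional subspace $\mathcal G$ of $\mathcal S$, on which $\Pi$ is the identity.

Write any score as $S=\xi'U+S_1$, with $\xi\in\mathcal L$ and $S_1\perp\mathcal G$. The form $\|\Pi S_1\|^2$ has eigenvalues $\kappa_{p,l}$ for $l>k$, and these are bounded away from one. By (6),
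$$E(S+T\mid Y)=E(S_1+T-T_\xi\mid Y).$$
Apply (10) to the right-hand side, enlarging $\mathcal T$ to contain every $T_\xi$. The error is small relative to the main term, so, uniformly,
$$\|E(S+T\mid Y)\|^2=\{1+o(1)\}\big(\|S_1\|^2-\|\Pi S_1\|^2+\|T-T_\xi\|^2\big).\tag{13}$$

Taking $T=0$ shows that the null space of $i_{\rm obs}$ is exactly $\mathcal N=\{\xi'U:\xi\in\mathcal L_0\}$ for large $p$. It also separates the eigenvalue problem for EM into two blocks, up to a factor $1+o(1)$, because $\|S\|^2=\|\xi'U\|^2+\|S_1\|^2$. Let $\lambda_1\le\cdots\le\lambda_k$ be the eigenvalues of $\|T_\xi\|^2$ relative to $\langle\xi,\xi\rangle$ on $\mathcal L$. By (12) and the minimax principle, $s_l=\{1+o(1)\}\lambda_l/p$ for $l\le k$.

In Model X, a direction with item score $S_*$ and auxiliary component $\alpha$ has score $S_*-T_\alpha$. It reduces to the direction $S=S_*+\alpha'U$. The denominator in the Rayleigh quotient for PX-EM is therefore the minimum of $\|S-\alpha'U\|^2+\|T_\alpha\|^2$ over $\alpha\in\mathcal L_1$.

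To find the nonzero speeds, we identify directions that differ by an element of $\mathcal N$ and minimise the denominator over each class. It becomes
$$\min_{\alpha\in\mathcal L}\big(\|S-\alpha'U\|^2+\|T_\alpha\|^2\big)=\|S_1\|^2+\{1+o(1)\}\|T_\xi\|^2.\tag{14}$$
The upper bound in (14) follows by taking $\alpha=\xi$. For the lower bound, (12) gives
$$\|T_\xi\|\le\|T_\alpha\|+O(p^{-1/2})\|(\xi-\alpha)'U\|,$$
and the Cauchy–Schwarz inequality applies. Comparison of (13) and (14) shows that the global speed of PX-EM tends to $1-\kappa_{k+1}$.

Finally, consider the ECME version. Regard $\Sigma=i_{\rm com}^{-1}i_{\rm obs}$ as an operator on $\mathcal S$, and give $\mathcal S/\mathcal N$ the inner product defined by $i_{\rm obs}$. The linearised EM step, $I-\Sigma$, is self-adjoint there. The linearised extra step is the orthogonal projection onto
$$\mathcal C=\{S:\Sigma S\perp\mathcal G\}/\mathcal N,$$
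which has codimension $h$. The global speed is thus the minimum over $\mathcal C$ of $\|\Sigma S\|^2/\|E(S\mid Y)\|^2$. By the minimax principle it is at most $s_{k+1}$.

On the other hand, for $S\in\mathcal C$,
$$\|E(S\mid Y)\|^2=E(S\,\Sigma S)=E(S_1\Sigma S)\le\|S_1\|\,\|\Sigma S\|.$$
The ratio is therefore at least $\|E(S\mid Y)\|^2/\|S_1\|^2$, which by (13) is at least $1-\kappa_{k+1}-o(1)$. We have proved the following.

**THEOREM 2.** *Suppose that Conditions 1–4 hold.*

(i) *For large $p$, EM has exactly $k_0$ zero speeds. The next $h$ satisfy $ps_l\to\lambda_l>0$, and $s_{k+1}\to1-\kappa_{k+1}>0$.*

(ii) *If the flows are complete, the global speed of PX-EM for Model X tends to $1-\kappa_{k+1}$.*

(iii) *Whether or not the flows are complete, the global speed of the ECME version tends to $1-\kappa_{k+1}$.*

Thus the global speed of EM tends to zero if and only if there is a hidden parameter, and its order is then exactly $1/p$.

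### 3·5. *Comparison with other expansions*

Consider first any expansion with a fixed number $n$ of auxiliary parameters; its form may change with $p$. The matrices $i_{\rm obs}^{1/2}V_{\theta\theta}i_{\rm obs}^{1/2}$ and $i_{\rm obs}^{1/2}i_{\rm com}^{-1}i_{\rm obs}^{1/2}$ have the same null space, and differ by a positive semidefinite matrix of rank at most $n$. By interlacing, the global speed is at most $s_{k_0+n+1}$, to which Theorem 2 applies.

Consider next an expansion that replaces $Z$ by its image under a member of a fixed smooth family of invertible maps, the null value giving the identity. The items need not be able to absorb these maps. Let $\mathcal F$ be the finite-dimensional space of their tangent fields at the identity. The auxiliary scores are $-(\alpha'U+T_\alpha)$ for $\alpha\in\mathcal F$. The denominator is therefore the left-hand side of (14) with $\mathcal F+\mathcal L_0$ in place of $\mathcal L$. If $\mathcal F+\mathcal L_0$ contains $\mathcal L$, this is no larger than (14).

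Otherwise, choose $\xi\in\mathcal L$ outside $\mathcal F+\mathcal L_0$. By finite dimensionality, there is a ball on which $\xi$ has positive $L^2$ distance from that space, and $J_p$ is eventually bounded below on this ball. The denominator at $S=\xi'U$ is then at least $cp$ for some $c>0$. By (6), the numerator is at most $\|T_\xi\|^2$.

Lastly, suppose that the item model is left unchanged and that $g$ is embedded in some family, not depending on $p$, which gives an expansion for infinitely many $p$. Let $T$ be a score of this family at the null value. Differentiating the identity that expresses preservation of the observed-data model gives $E(S+T\mid Y)=0$ for some $S\in\mathcal S$. For large $p$, equation (13) then forces $T=T_\xi$ for some $\xi\in\mathcal L$.

These three arguments give Theorem 3.

**THEOREM 3.** *Suppose that Conditions 1–4 hold.*

(i) *Every expansion with fewer than $h$ auxiliary parameters has global speed $O(1/p)$. Every expansion with $h$ auxiliary parameters has global speed at most $1-\kappa_{k+1}+o(1)$.*

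(ii) *An expansion by a fixed family of transformations of $Z$ has global speed bounded away from zero if $\mathcal L\subset\mathcal F+\mathcal L_0$, and global speed $O(1/p)$ otherwise.*

(iii) *If a fixed enlargement of the latent distribution alone is an expansion for infinitely many $p$, then all its auxiliary scores have the form $T_\xi$ with $\xi\in\mathcal L$. In particular, it has at most $h$ parameters.*

When the flows are complete, Model X is therefore both a smallest expansion that removes the slowdown and a largest one that alters only the latent distribution.

### 3·6. *Means, scales and other hidden parameters*

Because $\mathcal L$ is a finite-dimensional Lie algebra, classical results restrict its form. Lie's classification on the line (Olver, 1995, Ch. 2) concerns a nonzero finite-dimensional Lie algebra of analytic vector fields on an interval. Near any point at which the fields do not all vanish, there is a coordinate $u$ in which the algebra has one of the bases
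$$\{\partial_u\},\qquad\{\partial_u,u\partial_u\},\qquad\{\partial_u,u\partial_u,u^2\partial_u\}.\tag{15}$$
These generate translations, affine maps and projective maps, respectively. When $q=1$ we also have $k_0=0$, since $T_\xi=0$ makes $g\xi$ constant, and Condition 4 forces the constant to be zero.

Now let $q$ be arbitrary, and suppose that $\mathcal L$ contains all affine fields. The following argument is also classical. The commutator with $z'\partial_z$ multiplies a homogeneous field of degree $n$ by $n-1$. Some nonzero polynomial in this operation annihilates $\mathcal L$, so only finitely many degrees occur in the Taylor series of its members. Hence they are polynomial fields, and their homogeneous parts belong to $\mathcal L$. If $q=1$, repeated commutators with $\partial_z$ and the bound $k\le3$ exclude degrees above two.

For $q\ge2$, the homogeneous fields of degree $n\ge2$ split under the linear fields into two inequivalent irreducible subspaces, by Pieri's rule (Fulton & Harris, 1991, § 15.3). One consists of the divergence-free fields, and the other of polynomial multiples of $z'\partial_z$.

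If $\mathcal L$ contained the divergence-free fields of some degree $n\ge2$, it would contain $[z_1^n\partial_2,z_2^n\partial_1]$. This is nonzero and divergence-free, with degree $2n-1>n$, so iteration would contradict finite dimensionality. If $\mathcal L$ contained the other subspace for some $n\ge3$, it would contain
$$[\partial_2,\;z_1^{n-1}z'\partial_z]=z_1^{n-1}\partial_2,$$
which has just been excluded. Only the fields $\xi(z)=(c'z)z$ remain.

Without affine invariance the position is different. In model (1), which satisfies Conditions 2 and 3, equation (4) requires $\xi_2$ and $\xi_1,z_1\xi_1,\ldots,z_1^{r-1}\xi_1$ to lie in the span of the components of $X$. Thus $\xi_1$ is affine in $z_1$, and $\xi_2$ is any member of that span. Condition 4 holds, and $T_\xi=\operatorname{div}\xi-z'\xi$ vanishes only for $\xi=0$. Hence $h=r+4$, and the rule gives model (2).

**THEOREM 4.** *Suppose that Conditions 1–4 hold.*

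(i) *If $q=1$, at most three speeds of EM tend to zero. The corresponding symmetries, if any, have one of the local forms (15).*

(ii) *If every affine field is a symmetry, then either there are no others, or $\mathcal L$ is spanned by the affine fields and the $q$ projective fields $\xi(z)=z_lz$.*

(iii) *If $q=2$, the number of hidden parameters can be arbitrarily large.*

## 4. MORE EXAMPLES

### 4·1. *Factor analysis and models with a linear predictor*

Condition 1 is assumed throughout this section. Except in § 4·2, $Z$ is standard normal.

Let $\eta=F(a+b'z)$, where $\omega=(a,b)$ and $F$ is analytic with nonvanishing derivative $\dot F$. Condition 2 holds. The weight $w=\dot F^2W$ is bounded for logit and probit items and is exponential for Poisson log-linear items, so Condition 3 holds in these cases.

Equation (4) says that $b'\xi$ is affine for every $b$. Thus $\xi(z)=c+Cz$, and
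$$T_\xi=\operatorname{tr}C-z'c-z'Cz.$$
Condition 4 holds, and $\mathcal L_0$ consists of the rotations. The rule frees the latent mean and covariance matrix, giving $h=q(q+3)/2$. By Theorems 2 and 3, all these parameters are needed and together they suffice.

The same holds for normal factor analysis, with responses $N(a+b'z,\sigma^2)$. Here $J$ is constant, and the minimisation in (11) replaces $b'\xi$ by its least squares affine approximation. Hence $K$ is the projection onto $\mathcal L$, so $\kappa_{k+1}=0$ and the global speed of PX-EM tends to one. Without intercepts, $\mathcal L$ consists of the linear fields, and the rule returns the expansion of Liu et al. (1998, § 4·2). For one factor we then have $T_\xi=1-z^2$ when $\xi=z$, and the global speed of EM is asymptotic to $2/\sum_j(b_j^2/\sigma_j^2)$.

For logit, probit and log-linear items with $q=1$, the limiting speed of PX-EM is strictly less than one. To see this, suppose that $\kappa_3=0$. Then $c_\xi$ vanishes on the support of $\mu$ for every continuous, compactly supported $\xi$ orthogonal to $\mathcal L$. The columns of $J^{-1}A'WB$ therefore belong to $\mathcal L$ there. For $b\neq0$, both $w(a+bz)/J(z)$ and $zw(a+bz)/J(z)$ are then affine in $z$, so the first is constant. The derivative of $\log w(a+bz)$ in $z$ is thus free of $(a,b)$ on an open set. This forces $w$ to be constant, which it is not.

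### 4·2. *Multivariate t distribution with diagonal scatter*

Let the responses be $N(a,\sigma^2e^{-z})$, with $e^Z\sim\chi^2_\nu/\nu$ and $\nu$ known. The natural parameter is $e^z$ times a function of $\omega=(a,\sigma^2)$, so (4) forces $\xi$ to be constant. Conditions 2–4 hold because $e^Z$ has moments of all positive orders.

The rule therefore frees the scale of the weights $e^Z$, which is the expansion in § 2 of Liu et al. (1998). For $\xi=1$ we have $\|T_\xi\|^2=\nu/2$ and $J=\frac12$, so the global speed of EM is asymptotic to $\nu/p$. The minimisation in (11) replaces $\xi$ by its mean, so $\kappa_2=0$ and the global speed of PX-EM tends to one.

### 4·3. *Bifactor model*

In the bifactor model (Gibbons & Hedeker, 1992) there is a general factor $z_0$ and there are $n\ge2$ specific factors. An item of type $l$ has $\eta=F(a+bz_0+cz_l)$, with $F$ as for the logit or probit items of § 4·1.

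Equation (4) requires $\xi_0$ and $\xi_l$ to be affine in $(z_0,z_l)$ for every $l$. Hence $\xi_0$ is affine in $z_0$ alone. No nonzero field of this form is a rotation, so $h=3n+2$.

Freeing the mean and variance of every factor supplies only $2n+2$ parameters. By Theorem 3 it leaves the global speed at $O(1/p)$. The missing parameters are the slopes in the regressions of the specific factors on the general factor. Including these regressions in the PX-M step gives a speed bounded away from zero.

### 4·4. *Tests with guessing and slipping*

Consider binary items with a common slope and unknown asymptotes,
$$\operatorname{pr}(Y_j=1\mid z)=c_0+(c_1-c_0)L,\qquad L=(1+e^{b-z})^{-1},$$
where $\theta_j=(b,c_0,c_1)$ and $0<c_0<c_1<1$. Conditions 2 and 3 hold. Equation (4) says that $\xi L(1-L)$ lies in the span of $L(1-L)$, $1-L$ and $L$. Therefore
$$\mathcal L=\operatorname{span}(e^{-z},1,e^z),$$
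and Condition 4 holds.

In the coordinate $u=e^z$ these fields are $\partial_u$, $u\partial_u$ and $u^2\partial_u$. The bound in Theorem 4(i) is thus attained: EM has three speeds of order $1/p$, and no expansion with two parameters removes them all.

If $c_1$ is fixed at one, so that there is guessing but no slipping, then $\mathcal L=\operatorname{span}(e^{-z},1)$. There are two hidden parameters, but the scale of $z$ is not one of them. By Theorem 3(ii), expansion by the location and scale of $z$ leaves the global speed at $O(1/p)$.

The field $e^{-z}$ translates $u$, and acts on the items by
$$e^b\mapsto e^b+t,\qquad c_0e^b\mapsto c_0e^b+t.$$
Maris & Bechger (2009) noted this transformation as a source of nonidentifiability. Its flow is incomplete, since $u$ must remain positive. Theorem 2(iii) applies: an ECME step over $t$ and a common shift of the $b$'s gives a speed bounded away from zero.

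## 5. DISCUSSION

Within the class of models considered, choosing an expansion amounts to solving equation (4). The solutions determine the number of slow directions of EM, their asymptotic speeds, and the remedy. The advice of Liu et al. (1998) to try means and scales is nearly complete for a scalar latent variable. The right coordinate must first be found, and one projective parameter may also be needed. With several latent variables the advice can miss arbitrarily many parameters.

The results have limits. They concern local rates, with the number of subjects tending to infinity before the number of items. The limiting speed $1-\kappa_{k+1}$ is positive for each item population, but we claim no bound that is uniform over populations; by (11), a further deformation that the items nearly absorb makes it small. The spread of the item parameters in Condition 1 is what turns absorption by the actual items into a symmetry of the whole item model, and hence what yields the Lie algebra.

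Slow convergence also arises when the responses say very little about the latent variables, as with heavily overlapping mixtures or small variance components. Our theorems do not cover that situation, and it remains to be seen whether a comparable rule exists there.
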